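# Min–Max Optimization with Approximate Minimization Oracles beyond Convexity and Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the global solution of $\min_x\max_y f(x,y)$ can be computed with a solver that only minimizes. We assume that $f$ is Lipschitz and $\rho$-weakly convex in $x$, and that its maximum over some unknown set of $k$ scenarios grows quadratically from the optimal value, with modulus $\mu$. No saddle point has to exist; a nondegenerate strict global saddle point is the case $k=1$. We give a randomized approach that finds the solution with $k(1+\rho/\mu)$ oracle calls, up to factors polynomial in the dimension and polylogarithmic in the accuracy and the problem constants. The oracle sees only maxima and order statistics of $f$, plus a proximal term. For such oracles, we prove that the product $k(1+\rho/\mu)$ is optimal up to a logarithm, already in polylogarithmic dimension. Without randomness, or without the proximal term, the required work is exponential in the dimension even when $k=1$ and $\rho/\mu$ is constant.

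## 1 Introduction

A design tuned on a simulator may fail when the simulator's parameters are wrong. A standard safeguard is to minimize the worst-case objective,

$$\min_{x\in\mathbb X}F(x),\qquad F(x):=\max_{y\in\mathbb Y}f(x,y),\tag{1}$$

where $x\in\mathbb R^m$ is the design and $y\in\mathbb R^n$ is an uncertain scenario. A user often has a good solver for minimization and none for (1). It is therefore natural to ask whether (1) reduces to a small number of minimizations.

***Saddle Point Optimization.*** Akimoto, Miyauchi and Maki [1] gave such a reduction for strongly convex–concave functions. They move $x$ and $y$ a short way toward approximate best responses and prove linear convergence. Their application, robust berthing control, is not convex–concave, so they add a heuristic archive of scenarios. They identify their main limitation as the possible failure to converge when the solution is not a strict saddle point. They also note that their runtime grows with the interaction between $x$ and $y$, and that their proof excludes constraints. We address these three points under the same accuracy requirement on the oracle.

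***Related Works.*** Convex–concave problems can be solved by cutting planes, with logarithmic dependence on the problem constants [2]. With local information alone, nonconvex–nonconcave problems require exponentially many queries [3].

Given global solvers, the classical approach to (1) is the cutting-set method [4, 5]. It alternates between minimizing over an archive and adding a worst scenario, and its general bound is exponential in the dimension. The tree search of [6] treats functions convex in $x$. Hazan and Koren [7] showed that best-response oracles, as used in the double oracle method [8], do not solve finite games in time polylogarithmic in the number of strategies.

Two lines of work are closest to ours. Agarwal, Gonen and Hazan [9] and Suggala and Netrapalli [10] add a random linear term to the solver's objective. They obtain mixed equilibria of nonconvex games with a number of calls polynomial in the dimension, the Lipschitz constant and the inverse accuracy. We take the idea of a random perturbation from them and from the isolation lemma [11].

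For finite win–lose games, Rosin and Belew [12] measure difficulty by the smallest set of opponents that defeats every imperfect strategy. Our certificate is a quantitative version of this notion. Their polynomial bounds, and those of Bshouty et al. [13] and Cai [14], rely on well-spread sampling of the surviving strategies, which is either assumed or obtained by hashing. We borrow their step of choosing an opponent that defeats many sampled survivors. Our oracle provides no such sampling, and the complexity turns out to be different.

***Contributions.*** Let $k$ be the size of a certificate (Definition 2.2) and let $\kappa=1+\rho/\mu$.

1. We compute the global solution of (1) with $\tilde O(k\kappa m^2n)$ oracle calls (Theorem 3.4). The accuracy and the Lipschitz constant, and hence the interaction strength, enter only through logarithms. Constraints are allowed. At a nondegenerate global saddle point of a smooth nonconvex–nonconcave function, the convergence is linear (Corollary 3.5).
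2. We prove that $\Omega(k\kappa/\log\kappa)$ calls are necessary in polylogarithmic dimension, for every method of polynomial work that combines archives with proximal terms (Theorem 4.2(a)). In particular, no acceleration to $\sqrt\kappa$ is possible.
3. We show that both randomness and the proximal term are needed (Theorem 4.2(b), (c)). The last bound applies to the cutting-set method, the double oracle method and Algorithm 1 of [1].

***Notation.*** $B(a,r)$ is the closed Euclidean ball, and $F^*=\min_{\mathbb X}F$. For a finite *archive* $\mathcal Y\subseteq\mathbb Y$, let $f_{\mathcal Y}(x)=\max_{y\in\mathcal Y}f(x,y)$. An *$f$-call* is one evaluation of $f$. The symbol $\tilde O$ hides polylogarithmic factors.

## 2 Min–Max Optimization

### 2.1 Weakly Convex Function

**Assumption 2.1.** The set $\mathbb X\subset\mathbb R^m$ is compact and convex, and contains a known ball $B(x_0,r_0)$. The set $\mathbb Y\subset\mathbb R^n$ is nonempty and compact. Both have diameter at most $D$. The function $f$ is $L$-Lipschitz in each argument, and $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex for every $y$, where $\rho\ge0$.

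On such domains, every function that is twice continuously differentiable on $\mathbb R^m\times\mathbb R^n$ satisfies the assumption. The constant $\rho$ bounds only the negative curvature in $x$. It says nothing about the mixed derivatives or the curvature in $y$.

### 2.2 Certificate

**Definition 2.2 (Certificate).** Let $x^*$ minimize $F$, and let $\mu>0$ and $\zeta\ge0$. An archive $\mathcal Y^*$ is a *$(\mu,\zeta)$-certificate* if

$$f_{\mathcal Y^*}(x)\ \ge\ F^*+\frac\mu2\left(\|x-x^*\|^2-\zeta^2\right)\qquad\text{for all }x\in\mathbb X.\tag{2}$$

The algorithm does not know $\mathcal Y^*$. It knows only $\mu$ and a bound $k$ on the size. The definition covers the following cases.

- If $f$ is smooth and $(x^*,y^*)$ is a strict global saddle point with $\nabla^2_{xx}f(x^*,y^*)\succ0$, then $\{y^*\}$ is a $(\mu,0)$-certificate for some $\mu>0$.
- The function $(x+\sin\pi y)^2$ is given in [1] as an example whose solution is not a saddle point. It has the $(2,0)$-certificate $\{\pm\frac12\}$.
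- If $F(x)\ge F^*+\frac\mu2\|x-x^*\|^2$ on $\mathbb X$, then a fine enough net of $\mathbb Y$ is a $(\mu,\zeta)$-certificate for any $\zeta>0$. Thus $k$ is finite for every problem with quadratic growth, although it may be large.

## 3 Oracle-based Min–Max Optimization

### 3.1 Approximate Minimization Oracle

We use the requirement of [1].

**Assumption 3.1.** For a fixed $\epsilon\in[0,1)$, the oracle maps an objective $h$ and a reference point $\bar z$ to a point $\tilde z$ with $h(\tilde z)-\min h\le\epsilon\,(h(\bar z)-\min h)$.

The answer may otherwise be adversarial. A *solve* to accuracy $\delta$ feeds each answer back as the next reference point until the error bound is at most $\delta$. We need the assumption for two kinds of objectives only:

$$x\mapsto\max\{c,f_{\mathcal Y}(x)\}+\lambda\|x-a\|^2,\qquad y\mapsto-\big(\text{the $i$th largest of }f(x_1,y),\dots,f(x_q,y)\big).\tag{3}$$

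We call $a$ the *anchor*. A solve of the first kind starts at the projection of $a$ onto $\mathbb X$. Every solve then has initial error at most $LD$, and takes $O(\log(2+LD/\delta))$ calls.

Convex subproblems need no oracle. They are handled by the following consequence of known results. All proofs are in Appendix A.

**Lemma 3.2.** Let $\phi$ be convex and $L'$-Lipschitz on $\mathbb X$. Let $b\in\mathbb R$, $\gamma>0$ and $K=\{x\in\mathbb X:\phi(x)\le b+2\gamma\}$. There is a randomized procedure $\mathrm{Center}(\phi,b,\gamma)$ that, with probability at least $1-\omega$, does one of the following.

1. It returns nothing, and $\min\phi>b$.
2. It returns a point $x\in\mathbb X$ such that every convex subset of $K$ that misses $x$ has volume at most $\frac34\operatorname{vol}K$. In this case $\operatorname{vol}K\ge(1+L'D/\gamma)^{-m}\operatorname{vol}\mathbb X$.

The number of evaluations of $\phi$ is polynomial in $m$, $\log(2+L'D/\gamma)$, $\log(D/r_0)$ and $\log(1/\omega)$.

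### 3.2 Level Test

The main routine receives a level $c$, a tolerance $\gamma>0$, a ball $B(\bar x,r)$, a fraction $\alpha\in(0,1)$ and a failure probability $\omega\in(0,1)$. Write $g_{\mathcal Y}=\max\{c,f_{\mathcal Y}\}$, with $g_\emptyset=c$, and set

$$\lambda=\frac{\gamma}{16r^2},\qquad s^2=\min\Big\{r^2,\frac{2\gamma}\rho\Big\},\qquad\delta=\frac{\lambda s^2}{1600m},\qquad T=\Big\lceil\frac\gamma\delta\Big\rceil,$$

$$\Gamma=\ln\Big(2+\frac{2(L+\rho D)D}\gamma\Big),\qquad J=\frac{20m\Gamma}\alpha,\qquad S=\Big\lceil32\Big(nJ\Gamma+\ln\frac{2T}\omega\Big)\Big\rceil.$$

Each use of Center has failure probability $\omega/(2TS(J+1))$.

> **Algorithm 1 (Level Test).** Start with $\mathcal Y=\emptyset$. Run the following *stage* $T$ times, and then return nothing.
>
> 1. Draw independent anchors $a_1,\dots,a_S\sim\mathcal N(\bar x,\frac{r^2}mI)$. For each $j$, let $u_j$ minimize $g_{\mathcal Y}+\lambda\|\cdot-a_j\|^2$ to accuracy $\delta$.
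> 2. For each $j$, run $\mathrm{Center}(g_{\mathcal Y}+\frac\rho2\|\cdot-u_j\|^2,\ c+5\gamma,\ \gamma)$. Let the *population* $\mathcal X$ be the list of returned points. If $|\mathcal X|<S/4$, end the stage.
> 3. Let $Q(y)$ be the $\lceil\alpha|\mathcal X|\rceil$th largest of the values $f(x,y)$, $x\in\mathcal X$. Let $\tilde y$ maximize $Q$ to accuracy $\gamma$.
> 4. If $Q(\tilde y)\le c+7\gamma$, stop and return $\mathcal X$. Otherwise add $\tilde y$ to $\mathcal Y$ and go to step 2.

The idea is as follows. For a typical anchor, all near-minimizers in step 1 lie within distance $s$ of each other. At that scale $f$ is convex up to an error $\gamma$, so central cuts exclude the whole neighborhood quickly, however steep $f$ is. A stage adds few scenarios compared with the number of anchors. If these scenarios exclude the neighborhoods of most sampled anchors, they therefore do so for a constant fraction of all anchors. In this way one stage can dispose of exponentially many local minima.

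**Proposition 3.3.** Under Assumptions 2.1 and 3.1, the following holds with probability at least $1-\omega$. Algorithm 1 makes at most $TS$ solves in $x$ and $T(J+1)$ solves in $y$. Moreover:

1. If it returns $\mathcal X$, then for every $y\in\mathbb Y$, fewer than $\alpha|\mathcal X|$ members satisfy $f(x,y)>c+8\gamma$.
2. If it returns nothing, then $F>c$ on $\mathbb X\cap B(\bar x,r)$.

### 3.3 Analysis on Weakly Convex Functions

For $0<\zeta\le D$, let

$$\kappa=1+\frac\rho\mu,\qquad\Lambda=\ln\frac{e\,m\,(L+(\rho+\mu)D)\,D}{\omega\,\mu\,\zeta^2}.$$

> **Algorithm 2 (Min–Max Optimization).** Pick $y_0\in\mathbb Y$. Set $\bar x=x_0$, $F_{\rm lo}=f(x_0,y_0)-LD$ and $F_{\rm up}=f(x_0,y_0)+LD+\mu D^2$. While $\Delta:=F_{\rm up}-F_{\rm lo}>\mu\zeta^2$:
>
> 1. Run Algorithm 1 with $c=F_{\rm lo}+\Delta/4$, $\gamma=\Delta/32$, $r^2=27\Delta/\mu$, $\alpha=1/(2k)$ and failure probability $\omega/(5\Lambda)$.
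> 2. If it returns nothing, set $F_{\rm lo}\leftarrow c$.
> 3. If it returns $\mathcal X$, set $F_{\rm up}\leftarrow c+8\gamma$. Among the balls centered at members of $\mathcal X$ that contain more than half of $\mathcal X$, take a smallest one, and let $\bar x$ be its center.
>
> Output $\bar x$.

**Theorem 3.4.** Suppose that Assumptions 2.1 and 3.1 hold and that $f$ has a $(\mu,\zeta)$-certificate of size at most $k$. With probability at least $1-\omega$, Algorithm 2 outputs $\bar x$ with

$$\|\bar x-x^*\|\le6\zeta\qquad\text{and}\qquad F(\bar x)\le F^*+6L\zeta,$$

after $O(k\kappa m^2n\Lambda^3)$ solves in $x$ and $O(k\kappa m^2\Lambda^2)$ solves in $y$. Each solve takes $O(\Lambda)$ oracle calls. The archive sizes, the population sizes and the number of additional $f$-calls are polynomial in $k,\kappa,m,n,\Lambda$ and $\log(D/r_0)$.

***Linear Convergence.*** Near a smooth saddle point the Lipschitz constant shrinks with the domain, so restarts make $\Lambda$ independent of the accuracy.

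**Corollary 3.5.** Let $f$ have a $\beta$-Lipschitz gradient on $\mathbb R^m\times\mathbb R^n$. Let $f(\cdot,y)$ and $-f(x,\cdot)$ be $\rho$-weakly convex, with $\rho\le\beta$. Suppose that for all $x$ and $y$,

$$f(x,y^*)-f(x^*,y)\ \ge\ \frac\mu2\left(\|x-x^*\|^2+\|y-y^*\|^2\right).$$

Suppose that the oracles can be run on balls. Given points within distance $R$ of $x^*$ and $y^*$, one can compute points within distance $R/2$ with an expected number of $O(\kappa d^3\log^3(d\beta/\mu))$ solves, where $d=m+n$.

***Problems without a Small Certificate.*** The level test is useful even when nothing is known about $k$. It yields a randomized design that is nearly optimal with high probability in every scenario.

**Corollary 3.6.** Suppose only Assumptions 2.1 and 3.1. For any $\zeta>0$ and $\alpha\in(0,1)$, one can compute with high probability a population $\mathcal X$ such that, for every $y\in\mathbb Y$, more than $(1-\alpha)|\mathcal X|$ members satisfy $f(x,y)\le F^*+\zeta$. This takes $\tilde O(\alpha^{-1}(1+\rho D^2/\zeta)m^2n)$ solves.

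***Comparison with Existing Bounds.*** The bound of [1] is independent of the dimension. It requires strong convexity–concavity and is proportional to the squared interaction strength. Corollary 3.5 allows nonconvexity and makes the latter dependence polylogarithmic, at the price of a factor polynomial in the dimension. When $\rho=0$, cutting planes already give polylogarithmic dependence, so the new case is $\rho>0$. Compared with [9, 10], Theorem 3.4 uses the certificate to return a pure solution, and its dependence on $L$ and $1/\zeta$ is polylogarithmic instead of polynomial.

## 4 Necessary Conditions

Our lower bounds allow more objectives than (3), and they allow exact solutions.

**Definition 4.1 (Archive Method).** An *archive method* is a possibly randomized algorithm that accesses $f$ through $f$-calls and oracle calls. An oracle call returns a global minimizer over $\mathbb X$ of

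$$x\mapsto\varphi\big(f(x,y_1),\dots,f(x,y_q)\big)+\lambda\|x-a\|^2,$$

or does the same with the roles of $x$ and $y$ exchanged. The method chooses the continuous function $\varphi$, the points $y_i\in\mathbb Y$, the weight $\lambda\ge0$ and the anchor $a\in\mathbb R^m$ adaptively. The oracle breaks ties. The *work* is the number of points occurring in a run, counted with repetition: arguments of $f$-calls, archive points, anchors, answers and the output.

All instances below are twice continuously differentiable on $\mathbb X=\mathbb Y=B(0,8)\subset\mathbb R^m$. They have a $(\mu,0)$-certificate with $\mu=1/128$, and $L=O(\sqrt\kappa)$. A method *succeeds* if its output satisfies $F(x)<F^*+1$.

**Theorem 4.2.** There are absolute constants $c_0,\kappa_0>0$ such that the following holds.

**(a)** Let $k\ge1$, $\kappa\ge\kappa_0$ and $W\ge k\kappa$. There is a dimension $m=O(\log^4W)$ with the following property. Every archive method with work at most $W$ and at most $c_0k\kappa/\log\kappa$ oracle calls succeeds with probability at most $1/2$ on some instance that has a certificate of size $k$ and $1+\rho/\mu\le\kappa$.

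**(b)** A deterministic archive method that succeeds on all instances with a strict global saddle point, $k=1$ and $\kappa\le\kappa_0$ has work at least $2^m-1$. This remains true if the oracle minimizes any objective that can be evaluated by $q$ adaptive $f$-calls, at a charge of $2q$ units of work.

**(c)** An archive method that always takes $\lambda=0$ and has work at most $2^{m/4}/10$ succeeds with probability at most $1/2$ on some instance of the class in (b).

***Tightness.*** Take $W$ to be a sufficiently large fixed power of $k\kappa$ in (a). Then Algorithm 2 is an admissible method, and by Theorem 3.4 it succeeds with $k\kappa\cdot\operatorname{polylog}(k\kappa)$ calls. The upper and lower bounds therefore agree up to polylogarithmic factors.

***Construction.*** The hard instances contain a ladder of decoy solutions, and each oracle call reveals only the next rung. Such ordered games appear in [7], and (c) is a smooth analogue of the bound there. Part (b) uses the standard adversary for finding the extreme element of a linear order; see [15] for that problem.

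Part (a) needs a new construction, because the next rung must hide all later rungs from almost every anchor. We arrange the rungs on a sphere as a binary counter, in the spirit of [16]. Setting a bit restricts the points to a random family of subspheres. The costs of these restrictions add in squared distance, so about $T$ rungs fit at resolution $T^{-1/2}$.

## 5 Conclusion

Reducing min–max optimization to minimization requires neither convexity nor a saddle point. For archive methods, the worst-case number of calls is governed by the certificate size $k$ times the nonconvexity ratio $\kappa$. The interaction strength matters only through logarithms.

The result is a reduction: Assumption 3.1 asks for global progress on nonconvex subproblems, which may itself be expensive. The approach also needs bounds on $k$, $\mu$, $\rho$ and $L$. Its constants are large, and we have not evaluated it numerically. The optimal dependence on the dimension remains open, as does linear convergence for $k>1$.

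## A Proofs

### A.1 Proof of Lemma 3.2

We use three known facts about a convex body given by a membership test and a known inner ball.

- A convex function on it can be minimized from evaluations alone [17].
- It can be sampled almost uniformly [18]. Averaging samples gives a point within distance $1/10$ of its centroid, in coordinates where the body is isotropic.
- In those coordinates, a halfspace containing a point at distance $t$ from the centroid contains at least a fraction $1/e-t$ of the volume [19].

The first two take a number of queries polynomial in $m$ and in the logarithms of the aspect ratio, the inverse relative accuracy and the inverse failure probability.

Compute $w$ with $\phi(w)\le\min\phi+\gamma$. If $\phi(w)>b+\gamma$, return nothing. Otherwise $K$ contains $w+\tau(\mathbb X-w)$ with $\tau=(1+L'D/\gamma)^{-1}$. This gives the volume bound and a known inner ball of radius $\tau r_0$. Return an approximate centroid $x$ of $K$. A convex set that misses $x$ lies on one side of a hyperplane through $x$. The other side contains at least a fraction $1/e-1/10>1/4$ of $K$. ∎

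### A.2 Proof of Proposition 3.3

**Length of a stage.** Suppose that Center has made no error so far. Let

$$K_j=\Big\{x\in\mathbb X:\ g_{\mathcal Y}(x)+\frac\rho2\|x-u_j\|^2\le c+7\gamma\Big\}.$$

This set is convex and shrinks as $\mathcal Y$ grows. The function defining it is $(L+\rho D)$-Lipschitz.

Say that an added scenario $\tilde y$ *hits* $j$ if Center returned a point $x_j$ and $f(x_j,\tilde y)>c+7\gamma$. The new $K_j$ then misses $x_j$, so its volume is at most $3/4$ of the old volume. Just before a hit, $\operatorname{vol}K_j\ge e^{-m\Gamma}\operatorname{vol}\mathbb X$. Each $j$ is therefore hit at most $1+m\Gamma/\ln\frac43\le5m\Gamma$ times in a stage.

Each added scenario hits at least $\alpha S/4$ indices, so a stage adds at most $J$ scenarios. This gives the stated counts. It also shows that the probability of any error of Center is at most $\omega/2$.

**Statement 1.** If $\mathcal X$ is returned, then $Q(y)\le c+8\gamma$ for all $y$. Hence at most $\lceil\alpha|\mathcal X|\rceil-1<\alpha|\mathcal X|$ members exceed this level.

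**Potential.** For statement 2, assume that some $x^\circ\in\mathbb X\cap B(\bar x,r)$ has $F(x^\circ)\le c$. We show that completing $T$ stages is unlikely. Translate so that $\bar x=0$. Let $\sigma=r/\sqrt m$ and $a=\sigma\xi$, where $\xi$ is standard Gaussian. Define

$$M_{\mathcal Y}(a)=\min_{x\in\mathbb X}\big\{g_{\mathcal Y}(x)+\lambda\|x-a\|^2\big\},\qquad\Psi(\mathcal Y)=\mathbb E\,M_{\mathcal Y}(a).$$

Every archive satisfies $g_{\mathcal Y}\ge c$ and $g_{\mathcal Y}(x^\circ)=c$. Since $\mathbb E\|x^\circ-a\|^2\le2r^2$, we obtain

$$c\le\Psi(\mathcal Y)\le c+2\lambda r^2=c+\frac\gamma8,\qquad\Pr[M_{\mathcal Y}(a)>c+\gamma]\le\frac18.\tag{4}$$

**Isolation.** Fix the archive $\mathcal Y$ at the start of a stage. Let $N(a)$ be the compact set of points that attain $M_{\mathcal Y}(a)$ to within $\delta$. We claim that

$$\Pr[\operatorname{diam}N(a)>s]\le\frac18.\tag{5}$$

The function

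$$H(a)=\lambda\|a\|^2-M_{\mathcal Y}(a)=\max_{x\in\mathbb X}\big\{2\lambda\langle a,x\rangle-\lambda\|x\|^2-g_{\mathcal Y}(x)\big\}$$

is convex. Hence $\chi(\tau)=\mathbb EH(\tau\xi)$ is convex in $\tau$. Put $t=\sqrt{\delta/(\lambda m)}\le\sigma$ and $\sigma'=\sqrt{\sigma^2+t^2}$.

For $x,x'\in N(a)$ and an independent standard Gaussian $\xi'$,

$$H(a+t\xi')\ge H(a)-\delta+2\lambda t\max\{\langle\xi',x\rangle,\langle\xi',x'\rangle\}.$$

The maximum has mean $\|x-x'\|/\sqrt{2\pi}$. Choosing $x,x'$ to realize the diameter and averaging gives

$$\chi(\sigma')-\chi(\sigma)\ge\sqrt{2/\pi}\;\lambda t\;\mathbb E\operatorname{diam}N(a)-\delta.$$

On the other hand, $\chi(2\sigma)\le4\lambda r^2-c$, and $\chi(\sigma)\ge-\lambda r^2-c$ by (4). Since $\sigma\le\sigma'\le2\sigma$, convexity gives

$$\chi(\sigma')-\chi(\sigma)\le\frac{\sigma'-\sigma}\sigma\cdot5\lambda r^2\le\frac{t^2}{2\sigma^2}\cdot5\lambda r^2=\frac52\delta.$$

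Together these yield $\mathbb E\operatorname{diam}N(a)\le\frac72\sqrt{\pi/2}\sqrt{m\delta/\lambda}\le s/8$. Markov's inequality proves (5).

**From the sampled anchors to all anchors.** Let $\mathbb Y_0\subseteq\mathbb Y$ be a $(\gamma/L)$-net with at most $(1+2LD/\gamma)^n$ points. It has at most $e^{nJ\Gamma}$ subsets $\mathcal Z$ of size at most $J$. For each of them, define

$$E(\mathcal Z)=\big\{a:\ \operatorname{diam}N(a)>s,\ \text{ or }\ g_{\mathcal Y\cup\mathcal Z}\ge c+3\gamma\text{ on }N(a)\big\}.$$

These sets are fixed before the anchors of the stage are drawn. By Hoeffding's inequality, except with probability $e^{nJ\Gamma-S/32}\le\omega/(2T)$, no empirical frequency of a set $E(\mathcal Z)$ exceeds its probability by more than $1/8$. Assume this for all stages, and assume that Center makes no error. The total probability excluded is at most $\omega$.

Suppose that the stage ends with archive $\mathcal Y^+$. Round the new scenarios to the net to obtain $\mathcal Z$, so that $|g_{\mathcal Y^+}-g_{\mathcal Y\cup\mathcal Z}|\le\gamma$. For more than $3S/4$ indices $j$, Center returned nothing in the last step 2. For these indices,

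$$g_{\mathcal Y^+}(x)+\frac\rho2\|x-u_j\|^2>c+5\gamma\qquad\text{for all }x\in\mathbb X.$$

We have $u_j\in N(a_j)$ and $\rho s^2/2\le\gamma$. If $\operatorname{diam}N(a_j)\le s$, it follows that $g_{\mathcal Y^+}\ge c+4\gamma$ on $N(a_j)$. Thus $a_j\in E(\mathcal Z)$ for all these indices, and so $\Pr[E(\mathcal Z)]\ge5/8$.

By (4) and (5), a set of anchors of probability at least $3/8$ satisfies both $M_{\mathcal Y}(a)\le c+\gamma$ and $g_{\mathcal Y^+}\ge c+2\gamma$ on $N(a)$. For such an anchor, the new objective is at least $M_{\mathcal Y}(a)+\delta$ on $N(a)$, because $\delta\le\gamma$. The same bound holds outside $N(a)$ by the definition of $N(a)$. Since $M_{\mathcal Y^+}\ge M_{\mathcal Y}$ everywhere,

$$\Psi(\mathcal Y^+)\ge\Psi(\mathcal Y)+\frac38\delta.$$

Completing $T$ stages would raise $\Psi$ by at least $3\gamma/8$, contradicting (4). The algorithm therefore returns a population. ∎

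### A.3 Proof of Theorem 3.4

Each test multiplies $\Delta$ by $3/4$ or $1/2$, so there are at most $5\Lambda$ tests. With probability at least $1-\omega$, Proposition 3.3 holds for all of them. We prove the invariant

$$F_{\rm lo}\le F^*,\qquad\|\bar x-x^*\|^2\le9\Big(\frac2\mu(F_{\rm up}-F^*)+\zeta^2\Big).\tag{6}$$

It holds initially because $|F^*-f(x_0,y_0)|\le LD$. While $\Delta>\mu\zeta^2$, it implies $x^*\in B(\bar x,r)$. If the test returns nothing, then $F^*>c$, so (6) is preserved.

Suppose that the test returns $\mathcal X$. For each scenario of the certificate, fewer than $|\mathcal X|/(2k)$ members exceed the new $F_{\rm up}$. More than half of the members therefore satisfy $f_{\mathcal Y^*}\le F_{\rm up}$. By (2), they lie in $B(x^*,R)$, where $R^2=\frac2\mu(F_{\rm up}-F^*)+\zeta^2$.

The ball of radius $2R$ around any one of them contains a majority. The selected ball thus has radius at most $2R$, and it shares a member with $B(x^*,R)$. Hence $\|\bar x-x^*\|\le3R$, which is (6).

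At termination, (6) gives $\|\bar x-x^*\|^2\le27\zeta^2$. The bound on $F(\bar x)$ follows because $F$ is $L$-Lipschitz.

In every test, $r^2/s^2=\max\{1,432\rho/\mu\}$ and $\gamma>\mu\zeta^2/32$. Consequently,

$$T=O(m\kappa),\qquad J=O(km\Lambda),\qquad S=O(kmn\Lambda^2),\qquad\log(2+LD/\delta)=O(\Lambda).$$

These give the counts of solves and calls. Archives have at most $TJ$ elements, and Lemma 3.2 bounds the remaining $f$-calls. ∎

### A.4 Proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, let $\mathbb X$ and $\mathbb Y$ be the balls of radius $R$ around the given points. Since $\nabla f(x^*,y^*)=0$, we may take $L=3\beta R$ and $D=2R$. The set $\{y^*\}$ is a certificate for $f$. The set $\{x^*\}$ is a certificate for $-f$ with the roles exchanged.

Apply Theorem 3.4 to both problems with $\omega=1/4$ and $\zeta=\mu R/(576\beta)$, stopping each run at its budget. Then $\Lambda=O(\log(d\beta/\mu))$. With probability at least $1/2$, the outputs satisfy

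$$G:=\max_{\mathbb Y}f(\bar x,\cdot)-\min_{\mathbb X}f(\cdot,\bar y)\le12L\zeta=\frac{\mu R^2}{16}.$$

Two more solves give a lower estimate of $G$ with error at most $\mu R^2/16$. Accept if this estimate is at most $\mu R^2/16$, and otherwise repeat. An accepted pair has $f(\bar x,y^*)-f(x^*,\bar y)\le G\le\mu R^2/8$. By the growth assumption, both distances are at most $R/2$. The expected number of attempts is at most two.

For Corollary 3.6, run Algorithm 2 with the given $\alpha$, keeping $\bar x=x_0$ and $r=D$ fixed. Start from $F_{\rm up}=f(x_0,y_0)+LD$ and the population $\{x_0\}$, and stop when $\Delta\le\zeta$. By Proposition 3.3, $F_{\rm lo}\le F^*$ throughout, and the latest population has the required property at level $F_{\rm up}$. At the end, $F_{\rm up}\le F^*+\zeta$. There are logarithmically many tests, each with $T=O(m(1+\rho D^2/\zeta))$ and $S=\tilde O(mn/\alpha)$. ∎

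### A.5 Proof of Theorem 4.2

**Embedding a matrix.** Let $0<s\le1$. Let $P\subset B(0,7)$ be a finite set of *centers* at mutual distance at least $3s$, and let $A\in\{-1,0,1\}^{P\times P}$. The *bump* of $p\in P$ is the open ball of radius $s$ around it. With $\psi_p(x)=(1-\|x-p\|^2/s^2)_+^3$, define

$$f(x,y)=\sum_{p,q\in P}A_{pq}\psi_p(x)\psi_q(y)-2\sum_{p\in P}\psi_p(x)+2\sum_{q\in P}\psi_q(y).\tag{7}$$

The bumps are disjoint, $\|\nabla\psi_p\|\le2/s$ and $\|\nabla^2\psi_p\|\le6/s^2$. Thus $f$ is twice continuously differentiable, with $L=6/s$ and $\rho=18/s^2$.

Suppose that $p^*\in\mathcal Y^*\subseteq P$ satisfy the following conditions:

- $A_{p^*p^*}=0$, and $A_{p^*q}=-1$ for all $q\ne p^*$;
- for every $p\ne p^*$ there is $q\in\mathcal Y^*$ with $A_{pq}=1$.

Then $F(p^*)=0$, attained only at $y=p^*$. Outside the bump of $p^*$ we have $f_{\mathcal Y^*}\ge1$. Inside it, $f(x,p^*)=2-2\psi_{p^*}(x)\ge2\|x-p^*\|^2$. Hence $\mathcal Y^*$ is a $(1/128,0)$-certificate, and a successful output must lie in the bump of $p^*$. If $\mathcal Y^*=\{p^*\}$, then $(p^*,p^*)$ is a strict global saddle point.

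Let $\mathcal C$ be a maximal subset of $B(0,6)$ with mutual distances at least $3$. By volume comparison, $|\mathcal C|\ge2^m$.

**Proof of (b).** Take $P=\mathcal C$ and $s=1$. For a linear order on $P$, let $A_{pq}$ be $1$, $0$ or $-1$ according as $p<q$, $p=q$ or $p>q$. The largest center is then $p^*$. A value $f(x,y)$ depends on the order only through the relative order of at most two centers.

The adversary maintains a list of centers that form the bottom of the order. For an $f$-call, it appends the centers involved. For an oracle call, it minimizes the objective jointly over the point and over all orders that extend the list. It returns the minimizing point. It then appends the new centers involved in evaluating the objective there, in their relative order under the minimizing extension.

Every later extension gives the same value at the returned point and no smaller value elsewhere. All answers therefore remain valid.

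The list is no longer than the work. If the work is at most $2^m-2$, at least two centers remain. The adversary puts on top one whose bump does not contain the output. ∎

**Ladders.** For (a) and (c), partition $P$ into $k$ *ladders*. Partition ladder $i$ into nonempty *ranks* $P^i_0,\dots,P^i_T$, where $P^i_T$ is a single point, called the *top*. Write $P^i_{>t}=\bigcup_{u>t}P^i_u$.

Set $A_{pq}=1$ if $p$ and $q$ are in the same ladder and the rank of $p$ is at most that of $q$. Set $A_{pq}=-1$ otherwise. Let $f^0$ be the resulting function (7). Let $f^i$ be obtained by changing the diagonal entry of the top of ladder $i$ to $0$. The $k$ tops form a certificate for $f^i$.

For $0\le t<T$, call a point $a$

- *clear* for $(i,t)$ if $\operatorname{dist}(a,P^i_{>t})\ge s$;
- *masked* for $(i,t)$ if $\operatorname{dist}(a,P^i_{t+1})=\operatorname{dist}(a,P^i_{>t})$.

**Lemma A.1.** Let the ladders be random and let $\mathcal E$ be an event. Consider any $(i,t)$ and any point $a$ determined by the ranks other than $P^i_{t+1},\dots,P^i_T$. Suppose that the probability that $\mathcal E$ holds and $a$ is not both clear and masked is always at most $\eta$. Then an archive method with $N$ oracle calls and work $W$ succeeds on $f^i$, for uniformly random $i$, with probability at most

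$$\frac N{kT}+kTW\eta+\Pr[\mathcal E^c].$$

If the method always takes $\lambda=0$, masking is not needed.

*Proof.* Fix the random seed, and enforce the budgets on every input. Give each point the rank of its bump, and rank $-1$ if it lies in no bump. The oracle returns the minimizer of lowest rank, breaking remaining ties lexicographically.

For each $(i,t)$, consider the run on the function obtained from $f^0$ by deleting the centers in $P^i_{>t}$. All its points are determined by the other ranks. Except with probability $kTW\eta+\Pr[\mathcal E^c]$, the points of each such run are all clear and masked for the corresponding $(i,t)$. Assume this.

Compare the run for $(i,t)$ with the run on $f^0$. While they agree, all their points avoid the deleted bumps. The $f$-calls then agree, and the objectives and tie-breaking rules agree outside the deleted bumps. The runs can thus first differ only at an oracle call whose answer $z$ on $f^0$ lies in the bump of some $p'\in P^i_{>t}$.

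At this call, no archive point lies in a deleted bump. By the definition of $A$, the term $\varphi$ takes the same value at all points at distance $\|z-p'\|$ from any center in $P^i_{>t}$. This holds for calls in either variable.

By masking, some $p\in P^i_{t+1}$ has $s\le\|a-p\|\le\|a-p'\|$, where $a$ is the anchor. The point at distance $\|z-p'\|$ from $p$ in the direction of $a$ is no farther from $a$ than $z$ is. It is therefore also a minimizer. If $\lambda=0$, any $p\in P^i_{t+1}$ and any direction will do. By the tie-breaking rule, $z$ has rank $t+1$.

Consequently, in the run on $f^0$, the first point in a bump of $P^i_{>t}$ is an oracle answer of rank $t+1$. This holds for every $t$, so reaching the top of a ladder takes $T$ answers in that ladder. At most $N/T$ tops are reached. If the top of ladder $i$ is not reached, then the run on $f^i$ equals the run on $f^0$, and its output fails. ∎

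**Proof of (c).** Take $k=1$, $s=1$ and $T=\lfloor2^{m/4}\rfloor$. Let the ranks be single points drawn from $\mathcal C$ without replacement. A given point lies in at most one of the possible bumps, so we may take $\eta=T/(2^m-T)$. For $1\le W\le2^{m/4}/10$ and $N\le W$, Lemma A.1 bounds the success probability by $1/5+1/25$. ∎

**Proof of (a).** We construct one random ladder on the unit sphere of $\mathbb R^m$. We then translate $k$ independent copies to $k$ points of $\mathcal C$.

*Parameters.* Let $\ell\ge1$ be an integer with $T:=2^\ell\le W$, to be fixed at the end. For sufficiently large absolute constants $C$ and $C'$, set

$$R=16\ell,\qquad b=\lceil C\ell\ln W\rceil,\qquad m=\lceil C'b\ell^2\rceil,\qquad\pi_0=(1+1/R)^{-b/2}\le W^{-C/64},$$

$$\theta_j^2=\frac{(2+1/\ell)^j}{8RT}\quad(0\le j\le\ell),\qquad s=\frac{\theta_0}{200}.$$

Then $\theta_j\le\frac12R^{-1/2}$, and summing the geometric series gives

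$$\theta_0^2+\Big(1+\frac1\ell\Big)\sum_{i<j}\theta_i^2=\theta_j^2.\tag{8}$$

*Random coverings.* For $1\le u\le T$, let $j(u)$ be the position of the lowest nonzero binary digit of $u$. Let $V_u$ consist of $\lceil\pi_0(2R^{-1/2}/\theta_{j(u)})^b\rceil$ independent uniform points of $B(0,2R^{-1/2})\subset\mathbb R^b$. The sets $V_u$ are independent. For every fixed $v\in\mathbb R^b$,

$$\Pr[\operatorname{dist}(v,V_u)<\theta_{j(u)}]\le2\pi_0.\tag{9}$$

Let $\mathcal E$ be the event that, for all $u$ and in all $k$ copies, every point of $B(0,R^{-1/2})$ is within $(1+2/R)\theta_{j(u)}$ of $V_u$. This ball has a $(\theta_{j(u)}/R)$-net of size $e^{O(b\ell)}$. A net point is farther than $(1+1/R)\theta_{j(u)}$ from $V_u$ with probability at most $\exp(-\pi_0(1+1/R)^b)=e^{-1/\pi_0}$. Hence, for large $C$,

$$\Pr[\mathcal E^c]\le kT\exp\big(O(b\ell)-1/\pi_0\big)\le\frac1{10}.$$

*Spheres.* Mark $R+\ell$ disjoint blocks of $b$ coordinates each. We use spheres of the form $\Sigma=\{o+\varrho e:e\in E,\ \|e\|=1\}$. Here $E$ is the subspace on which some of the marked blocks vanish, and $o\perp E$. The other marked blocks are *free*. For a free block $\mathsf g$ and a point $v\in V_u$, the points of $\Sigma$ with $e_{\mathsf g}=v$ form a *slice by $V_u$*. A slice is a sphere of the same form, with radius $\varrho\sqrt{1-\|v\|^2}$.

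Let $\mathcal S_0$ consist of the unit sphere. For $u\ge1$, let $\mathcal S_u$ consist of all slices by $V_u$ of the spheres in $\mathcal S_{u-2^{j(u)}}$.

Every sphere results from at most $\ell$ slicings. It therefore has at least $R$ free blocks, and its radius is at least $(1-4/R)^{\ell/2}\ge1/2$. The total number of spheres is $e^{O(b\ell^2)}$.

*Centers.* We process the spheres in increasing order of $u$. On each sphere $\Sigma$, take a maximal subset with mutual distances at least $60s$. We move each of its points by $12s$ within $\Sigma$, so that it is at distance at least $3s$ from all centers on earlier spheres.

To see that this is possible, let $z$ be one of these points. The points of $\Sigma$ at distance $12s$ from $z$ form a sphere of radius at least $6s$ in a space of dimension at least $m/2$. By the standard bound on spherical caps, it contains $e^{\Omega(m)}$ candidates at mutual distance at least $6s$. Centers on the same sphere are at least $36s$ apart, so each earlier sphere has at most one center in $B(z,15s)$. That center excludes at most one candidate. For large $C'$, a candidate remains.

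Let $P_u$ be the set of centers on the spheres of $\mathcal S_u$, keeping only one center when $u=T$. Make all choices by a fixed rule, so that $P_u$ depends only on $V_1,\dots,V_u$. All centers are at least $3s$ apart. For $u<T$, every point of a sphere in $\mathcal S_u$ is within $72s\le\theta_0/2$ of a center on that sphere.

*Generic points.* For $a\in\mathbb R^m$, let $a_E$ be its projection onto $E$, and let $\hat a^E=a_E/\|a_E\|$. If $a_E=0$, let $\hat a^E$ be a fixed unit vector of $E$. Call $a$ *$t$-generic* if

$$\operatorname{dist}\big(\hat a^E_{\mathsf g},V_u\big)\ge\theta_{j(u)}\qquad\text{for all }u>t,\text{ all }E\text{ and all free blocks }\mathsf g.$$

There are at most $4^{R+\ell}=T^{34}$ pairs $(E,\mathsf g)$. By (9), a point independent of $V_{t+1},\dots,V_T$ fails to be $t$-generic with probability at most $\eta:=2\pi_0T^{35}$. For large $C$, we have $kTW\eta\le1/10$. It remains to show that, on $\mathcal E$, a $t$-generic point $a$ is clear and masked.

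For a sphere $\Sigma$, let $z_\Sigma=o+\varrho\hat a^E$ and $w_\Sigma=\varrho\|a_E\|$. The point $z_\Sigma$ is a nearest point of $\Sigma$ to $a$, and

$$\langle a,z\rangle=\langle a,z_\Sigma\rangle-\frac{w_\Sigma}2\cdot\frac{\|z-z_\Sigma\|^2}{\varrho^2}\qquad\text{for }z\in\Sigma.\tag{10}$$

Slicing does not increase $w_\Sigma$. We use two facts about slices by $V_u$.

**(F1)** If $u>t$, every point of every slice is at distance at least $\varrho\theta_{j(u)}$ from $z_\Sigma$. This follows from genericity by looking at the sliced block.

**(F2)** On $\mathcal E$, some slice contains a point at squared distance at most $(1+1/\ell)\varrho^2\theta_{j(u)}^2$ from $z_\Sigma$.

To prove (F2), choose a free block with $\|\hat a^E_{\mathsf g}\|\le R^{-1/2}$. Choose $v\in V_u$ within $(1+2/R)\theta_{j(u)}$ of $\hat a^E_{\mathsf g}$. Replace that block of $\hat a^E$ by $v$, and rescale the other coordinates to keep a unit vector. The map $v\mapsto(v,\sqrt{1-\|v\|^2})$ is $(1-4/R)^{-1/2}$-Lipschitz on $B(0,2R^{-1/2})$. Now (F2) follows from $(1+2/R)^2/(1-4/R)\le1+16/R$.

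*A generic point is clear.* Let $p\in P_u$ with $u>t$. It lies in a slice by $V_u$ of some sphere $\Sigma$. Since $z_\Sigma$ is nearest to $a$, (F1) gives

$$2\|p-a\|\ge\|p-z_\Sigma\|\ge\theta_0/2\ge2s.$$

*A generic point is masked.* Let $u=t+1$, and let $p'\in P_{u'}$ with $u'>u$. Let $j$ be the highest binary position at which $u$ and $u'$ differ. Let $u_0$ be the number that keeps their common digits above $j$ and has zeros elsewhere.

The center $p'$ lies in a slice by $V_{u_0+2^j}$ of some $\Sigma\in\mathcal S_{u_0}$, and $u_0+2^j>t$. By (F1) and (10),

$$\langle a,p'\rangle\le\langle a,z_\Sigma\rangle-\frac{w_\Sigma}2\theta_j^2.$$

The number $u$ is obtained from $u_0$ by setting distinct digits below $j$. Set them from highest to lowest, each time passing to a slice given by (F2). This leads from $\Sigma$ to a sphere $\Sigma'\in\mathcal S_u$. On $\Sig'$, take a center $p$ within $\theta_0/2$ of $z_{\Sigma'}$. Apply (10) at each step, using that all radii are at least $1/2$, and then apply (8):

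$$\langle a,p\rangle\ge\langle a,z_\Sigma\rangle-\frac{w_\Sigma}2\Big(\theta_0^2+\Big(1+\frac1\ell\Big)\sum_{i<j}\theta_i^2\Big)\ge\langle a,p'\rangle.$$

Both centers are unit vectors, so $\|a-p\|\le\|a-p'\|$. Thus $a$ is masked.

*Conclusion.* By Lemma A.1, a method with $N\le kT/4$ calls succeeds with probability at most $1/4+1/10+1/10$ on the random instance. The same bound therefore holds on some fixed instance.

The instance has $1+\rho/\mu=O(s^{-2})=O(\ell2^\ell)$. Choose the largest $\ell$ for which $1+\rho/\mu\le\kappa$. Then $T\le\kappa\le W$ and $T=\Omega(\kappa/\log\kappa)$, and the dimension is $m=O(\ell^3\log W)=O(\log^4W)$. ∎
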